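# Fullness in Strong General Position Is ∀ℝ-Complete for Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The breakdown point of a trimmed likelihood estimator is governed by a fullness index. For a Gaussian graphical model we consider the least index valid for every sample whose coordinate projections are all in general position. It equals the Gaussian rank of the graph plus one. Deciding whether it is at most a fixed number $d$ takes polynomial time for $d\le4$ and is complete for the universal theory of the reals for every $d\ge6$. Approximating it within a factor below $6/5$ remains hard when it is large. If entries of the inverse covariance matrix may be tied together, even the almost sure index is NP-hard to approximate within $p^{1-\varepsilon}$ in dimension $p$.

## 1 Introduction

Vandev (1993) bounded the breakdown point of trimmed likelihood estimators in terms of one integer, the index $d$ for which the negative log-densities form a $d$-full set. The method applies to any family for which this integer can be found. Vandev and Neykov (1993) found it for the unrestricted normal family: $d=p+1$ works for every sample in general position, and hence almost surely.

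The natural next family is covariance selection (Dempster, 1972), where a graph $G$ prescribes zeros in the inverse covariance matrix. Here far fewer than $p$ observations may suffice, and the two forms of the question separate.

The almost sure form is the maximum likelihood threshold, studied by Buhl (1993), Uhler (2012), Gross and Sullivant (2018) and Bernstein et al. (2024). The general position form, in which breakdown points are usually stated, leads to the Gaussian rank of Ben-David (2015). He placed it between $\kappa+1$ and $\delta+1$, where $\kappa$ is the largest connectivity and $\delta$ the largest minimum degree of a subgraph. By Mader (1972) these bounds differ by at most a constant factor. Both are computable in polynomial time, so one might expect an equally simple exact description.

In this paper we show that no polynomial-time description exists unless P = NP. Every system of real polynomial equations can be encoded in the question whether six observations in strong general position suffice for a suitable graph (section 3). Section 4 treats small indices, and then the almost sure index of the coloured models of Højsgaard and Lauritzen (2008). Bernstein (2026) asks for methods of computing and bounding their thresholds; see also Homs, Kuznetsova and Stolz (2026). We show that, unless P = NP, no efficient method can improve much on the trivial bounds for all such models. Section 5 gives the exact breakdown point.

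We do not settle the case $d=5$, nor the complexity of the almost sure index of an uncoloured graph.

Several devices are borrowed. Splitting a sparse semidefinite matrix along cliques is classical (Agler et al., 1988). Cancelling an entry between two summands is used by Bernstein et al. (2024). Arithmetic by incidences goes back to von Staudt and Mnëv (1988), and a matrix version appears in Kühne and Yashfe (2022). The passage from cliques to eigenvalues in section 4.2 follows Nesterov (2003).

## 2 Definitions and notations

Let $L$ be a linear space of symmetric $p\times p$ matrices containing the identity. The parameters are $\mu\in\mathbb R^p$ and a positive definite $S\in L$. Put
$$f(x,\mu,S)=(x-\mu)'S(x-\mu)/2-(\ln\det S)/2 .$$
For a graph $G$ on $p$ vertices, $L(G)$ consists of the matrices with $S_{uv}=0$ whenever $u\ne v$ are not adjacent. We abbreviate "positive semidefinite" to psd.

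**Definition 1.** The estimator LME($k$) minimizes the $k$-th smallest of the values $f(x_i,\mu,S)$, $i=1,\dots,n$. The estimator LTE($k$) minimizes the sum of the $k$ smallest.

**Definition 2** (Vandev, 1993). A function is *subcompact* if all its sublevel sets are compact. A sample is *$d$-full* if $\max_{i\in J}f(x_i,\mu,S)$ is subcompact for every set $J$ of $d$ indices.

Ordinary general position allows $p$ observations to share their first coordinate, so it cannot exploit sparsity. We therefore require it of all marginals. Gaussian samples still have this property with probability one.

**Definition 3.** A sample is in *strong general position* if, for every $j\le p$, any $j+1$ observations are affinely independent after projection on any $j$ coordinates. The index $d(G)$ is the least $d$ such that every such sample is $d$-full for $L(G)$. The *almost sure index* $d_0(L)$ is the least $d$ such that Gaussian samples are $d$-full with probability one.

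**Definition 4.** The *weight* of a nonzero psd matrix is the least number of nonzero entries of a nonzero vector in its range. The *Gaussian rank* $g(G)$ is the largest weight of a nonzero psd matrix in $L(G)$.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of a system of integer polynomial equations and inequalities. It contains NP, and deciding whether an integer polynomial of degree four has a real zero is complete for it (see Schaefer and Štefankovič, 2017). The complementary problems form the class $\forall\mathbb R$.

We shall use Schur complements in the following form. For a psd matrix $T$ and an index set $I$, let
$$(1)\qquad T_I=T_{\cdot I}\,T_{II}^{+}\,T_{I\cdot}\,,$$
where $+$ denotes the pseudoinverse. Then $T_I$ and $T-T_I$ are psd, with ranges contained in that of $T$. The range of $T_I$ is spanned by the columns of $T$ in $I$, and these columns vanish in $T-T_I$.

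## 3 Basic Result

**THEOREM 1.** (a) For every fixed $d\ge6$, deciding whether $d(G)\le d$ is $\forall\mathbb R$-complete.

(b) For every $\varepsilon>0$ it is $\forall\mathbb R$-hard, given $G$ and an integer $b\ge p^{1-\varepsilon}$, to distinguish $d(G)\le5b+1$ from $d(G)\ge6b+1$.

The proof rests on four lemmas. The first extends the argument of Vandev and Neykov (1993).

**LEMMA 1.** The function $\max_{i\le d}f(x_i,\mu,S)$ is subcompact if and only if no nonzero psd matrix in $L$ annihilates all the differences $x_i-x_1$. In that case
$$F_c(\mu,S)=\sum_{i\le d}(x_i-\mu)'S(x_i-\mu)-c\ln\det S$$
is subcompact for every $c>0$.

Proof: If $T$ is such a matrix, then every $f(x_i,x_1,I+tT)$ tends to $-\infty$ as $t\to\infty$.

Otherwise let $B=\sum(x_i-\bar x)(x_i-\bar x)'$. By compactness there is $\eta>0$ with $\operatorname{tr}(SB)\ge\eta\operatorname{tr}S$ for all psd $S\in L$. If $\lambda_j$ are the eigenvalues of $S$, then
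$$F_c\ \ge\ \sum_j(\eta\lambda_j-c\ln\lambda_j)+d\,(\mu-\bar x)'S(\mu-\bar x).$$
On a sublevel set the $\lambda_j$ are therefore bounded away from $0$ and $\infty$, and then $\mu$ is bounded. Finally, $\max_i f\ge F_d/(2d)$. **Q.E.D.**

**LEMMA 2.** We have $d(G)=g(G)+1$. Adding a vertex adjacent to all the others increases $g$ by exactly one.

Proof: Suppose a nonzero psd $S\in L(G)$ annihilates the differences of $d$ points in strong general position. A vector in its range with $j<d$ nonzero entries, $j\geq1$, would put $j+1$ projected points on a hyperplane of $\mathbb R^j$. So $S$ has weight at least $d$.

Conversely, if $S$ has weight at least $d$, its kernel projects onto any $j<d$ coordinates. Hence $d$ generic points of the kernel are in strong general position. By Lemma 1, $d$-fullness can thus fail exactly when $g(G)\ge d$.

Deleting one row and the corresponding column of a psd matrix projects its range, so the new vertex raises $g$ by at most one. For the opposite inequality write a matrix of weight $g(G)$ as $U'U$, where $U$ has independent rows. The vectors $y$ for which $y'U$ has exactly $g(G)$ nonzero entries lie on finitely many lines, since two independent ones with the same support would combine to give a smaller support. Append to $U$ a column orthogonal to none of these lines. **Q.E.D.**

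**The equations.** Let $P(z)$ be an integer polynomial of degree four. Write each unknown as a difference of two positive unknowns, and rearrange $P=0$ as an equality of two nonzero polynomials with positive coefficients. Give a name to every intermediate result in evaluating them from the unknowns and the constant $1$. We obtain a system of polynomial size consisting of equations
$$(2)\qquad \xi\eta=\zeta\qquad\text{and}\qquad \xi+\eta=2\zeta,$$
where each letter is a variable or one of the constants $1,3$. Indeed, $1+3=2\sigma$ defines $\sigma=2$, and a sum is a mean multiplied by $\sigma$. This system has a positive solution if and only if $P$ has a real zero.

For every two of its variables $\xi,\eta$, add one new variable $\zeta$ and both equations $\xi\eta=\zeta$, $\eta\xi=\zeta$. The *symbols* are all the variables, together with $1$, $3$ and $-1$.

**The graph.** We specify sets of six vertices, called *cells*, and certain *marked* pairs. Two vertices are adjacent in $G_P$ if they lie in a common cell and their pair is not marked.

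There are three global vertices $h_0,h_1,h_2$, the *hubs*. The *node cells* are of three kinds.

- A *point cell* consists of the three hubs and three *ports*.
- A *mean gate* has three cells. Each consists of the three hubs, a vertex $i$ common to the gate, and two ports. The pairs $ih_0,ih_1,ih_2$ are marked.
- A *sign gate* has two cells. Each consists of $h_0,h_1$, two vertices $i,j$ common to the gate, and two ports. The pairs $ih_0,jh_1,ij$ are marked.

Every port belongs to just one node cell.

A *wire of type* $st\in\{01,12,02\}$ joins ports $l,l^*$ of different node cells. It has a new *middle* vertex $m$ and two *wire cells*. The first contains $h_s,h_t,l,m$ and the second contains $h_s,h_t,m,l^*$. Each is completed by two new *inner* vertices. The six pairs between $\{h_s,h_t\}$ and $\{l,m,l^*\}$ are marked.

For each symbol $\xi$ and type $st$ there is a set of ports, the *net* $(\xi,st)$. Write $[\xi,\eta,\zeta]$ for a point cell whose ports lie in the nets $(\xi,01)$, $(\eta,12)$, $(\zeta,02)$. Write $\langle\xi,\eta,\zeta\rangle$ for a mean gate whose three cells have their ports in
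$$(\xi,01),(-1,02);\qquad(\eta,01),(3,02);\qquad(\zeta,01),(1,02).$$
We use the following node cells:

1. $[1,1,1]$, $[-1,-1,1]$ and $\langle3,-1,1\rangle$.
2. $[\xi,1,\xi]$ and $[1,\xi,\xi]$ for every symbol $\xi\ne1$.
3. A sign gate for every symbol $\xi\ne-1$. One port of its first cell lies in $(-1,01)$ and one port of its second in $(\xi,01)$. The other two ports are unused.
4. $[\xi,\eta,\zeta]$ or $\langle\xi,\eta,\zeta\rangle$ for each equation (2) of the first or second form, respectively.

Finally, the ports of each net $(\xi,st)$ are made the leaves of a tree of wires of type $st$. The branch points are new point cells, each carrying three wires. A net with one port needs no wire. Every cell is now connected through wires to $[1,1,1]$.

**LEMMA 3.** If $P$ has a real zero, then $g(G_P)\ge6$.

Proof: Fix a positive solution of (2). For each cell $C$ we construct a vector $a^C$ with support exactly $C$.

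Choose its hub entries so that $a^C_{h_t}/a^C_{h_s}=\xi$ whenever $C$ has a port in the net $(\xi,st)$ or belongs to its tree. For $[\xi,\eta,\zeta]$ this is consistent because $\xi\eta=\zeta$. The hub entries of each cell may still be rescaled.

In a mean gate the hub entries are $s_1(1,\xi,-1)$, $s_2(1,\eta,3)$ and $s_3(1,\zeta,1)$. Give $i$ the entries $1/s_1$, $1/s_2$, $-2/s_3$. Take the scales generic, so that for any two of the cells the ratio of their entries at $i$ differs from the ratio at every hub.

In a sign gate take hub entries $(1,-1)$ and $\xi^{-1/2}(1,\xi)$. In both cells give $i$ the same entry as $h_1$, and $j$ the same entry as $h_0$.

Let $v$ be an end port or the middle vertex of a wire. It lies in exactly two cells $C,D$, and $a^D=\gamma a^C$ on the two hubs of the wire for some $\gamma\ne0$. Put $a^C_v=\gamma$ and $a^D_v=-1$. All remaining entries are $1$.

The matrix $S=\sum_Ca^C(a^C)'$ vanishes on every marked pair, so it lies in $L(G_P)$. It remains to show that a combination of the $a^C$, with nonzero coefficients on $\omega$ wire cells and $\nu$ node cells, has at least six nonzero entries when $\omega+\nu\geq1$. A vertex lying in just one of these cells *survives*, that is, has a nonzero entry. Every node cell has at least two ports and at least three non-hub vertices, and every wire cell contains exactly one port. The case of a single cell is clear.

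- *$\omega\ge3$.* Six inner vertices survive.
- *$\omega=2$.* Four inner vertices survive. If the cells belong to different wires, both middle vertices survive. If they form one wire, we get its two end ports when $\nu=0$, two non-hub vertices of the node cell when $\nu=1$, and at least $2\nu-2$ ports when $\nu\ge2$.
- *$\omega=1$.* Two inner vertices and the middle vertex survive. If $\nu\ge2$, so do three ports. If $\nu=1$, three non-hub vertices of the node cell survive, unless one of them is the port $l$ of the wire cell. In that case the other two survive, together with $l$ or a hub $h$ of the wire, because the pairs of entries at $l$ and at $h$ are orthogonal.
- *$\omega=0$.* If $\nu\ge3$, six ports survive. Two cells not in a common gate have six surviving non-hub vertices. Two cells of one gate have four surviving ports, and we need two more vertices. In a sign gate both $h_0,j$ or both $h_1,i$ survive. In a mean gate some hub survives, and if $i$ does not, then all three hubs do. **Q.E.D.**

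Let $G[b]$ be obtained from $G$ by replacing every vertex by a clique of $b$ vertices, and every edge by a complete bipartite graph.

**LEMMA 4.** If $g(G_P[b])>5b$ for some $b\ge1$, then $P$ has a real zero.

Proof: Take a psd $S\in L(G_P[b])$ of weight greater than $5b$, and divide the coordinates into blocks indexed by the vertices of $G_P$. Then
$$(3)\qquad\text{every nonzero vector in the range of $S$ has at least six nonzero blocks.}$$

*Splitting into cells.* Let $\hat G$ be the graph in which every cell is a clique. Order the vertices by kind: inner vertices, middle vertices, ports, the vertices $i,j$ of the gates, hubs. Let $N(v)$ consist of $v$ and its later neighbours in $\hat G$. For an inner vertex or a port, $N(v)$ lies in a cell. For every other vertex, $|N(v)|\le5$.

Eliminate the blocks in this order by (1). Inductively, the current matrix $T$ is psd, has its range in that of $S$, is supported on $\hat G$, and vanishes on the earlier blocks. Its columns at $v$ are supported on $N(v)$. If $|N(v)|\le5$, they vanish by (3). Otherwise $T_v$ is supported on a cell, and subtracting it preserves the four properties. We obtain
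$$S=\sum_CA_C'A_C ,$$
where $A_C$ has $\rho_C\ge0$ independent rows, supported on $C$ and lying in the range of $S$. By (3), each block $A_{C,v}$ with $v\in C$ has full row rank $\rho_C$. For every marked pair $uv$,
$$(4)\qquad\sum_{C\ni u,v}A_{C,u}'A_{C,v}=0 .$$

*Wires.* Let $v$ be an end port or the middle vertex of a wire of type $st$, lying in the cells $C,D$. By (4), $A_{C,v}'A_{C,h}=-A_{D,v}'A_{D,h}$ for $h=h_s,h_t$. The two sides have ranks $\rho_C$ and $\rho_D$. By connectedness, all cells have the same rank $\rho>0$.

Multiplying by a left inverse of $A_{D,v}'$ shows that $(A_{C,h_s}\,|\,A_{C,h_t})$ and $(A_{D,h_s}\,|\,A_{D,h_t})$ have the same row space. Call it the *$st$-signal*. It is constant along each net of type $st$.

*Values.* Let $B_0,B_1,B_2$ be the hub blocks of $[1,1,1]$. Say that an $st$-signal has the *value* $X$, an invertible $\rho\times\rho$ matrix, if it is the row space of $(B_s\,|\,XB_t)$. The nets of the symbol $1$ have value $I$.

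If two signals of a point cell have values, its hub blocks can be written $\Gamma_sB_s$, $s=0,1,2$. All three signals then have values $\Gamma_s^{-1}\Gamma_t$, and the $02$-value is the $01$-value multiplied by the $12$-value.

The block of $[\xi,1,\xi]$ at $h_2$ has the row space of $B_2$, and the block of $[1,\xi,\xi]$ at $h_0$ has the row space of $B_0$. Hence their common $02$-signal has a value $X_\xi$. These two cells then give the same value to the nets $(\xi,01)$ and $(\xi,12)$. Consequently each cell $[\xi,\eta,\zeta]$ gives
$$(5)\qquad X_\xi X_\eta=X_\zeta .$$

*Signs.* In the sign gate of $\xi$, with cells $C,D$, let $E_v\subset\mathbb R^{2\rho}$ be the column space of $A_{C,v}$ stacked on $A_{D,v}$. For some invertible $\Gamma,\Delta$,
$$E_{h_0}=\{(\Gamma z,\Delta z)\},\qquad E_{h_1}=\{(\Gamma X_{-1}z,\Delta X_\xi z)\},\qquad z\in\mathbb R^\rho .$$
The spaces $E_i,E_j$ have dimension at least $\rho$. So (4) gives $E_i=E_{h_0}^\perp$ and $E_j=E_{h_1}^\perp$, and then $E_i\perp E_j$ gives $E_{h_0}\perp E_{h_1}$. Thus
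$$-X_\xi X_{-1}^{-1}=(\Delta'\Delta)^{-1}\Gamma'\Gamma ,$$
whose eigenvalues are real and positive. Taking $\xi=1$, and using $X_{-1}^2=I$ from (5), we get $X_{-1}=-I$. Hence every other $X_\xi$ has positive eigenvalues.

*Means.* In $\langle\xi,\eta,\zeta\rangle$, let the $r$-th cell $C_r$ have block $\Delta_rB_0$ at $h_0$. The matrix $M_r=A_{C_r,i}'\Delta_r$ has full column rank, and (4) becomes
$$M_1+M_2+M_3=0,\qquad M_1X_\xi+M_2X_\eta+M_3X_\zeta=0,\qquad -M_1+M_2X_3+M_3=0 .$$
For $\langle3,-1,1\rangle$ this gives $M_1(X_3-I)=2M_2$ and $M_2(X_3-I)=2M_1$. Therefore $(X_3-3I)(X_3+I)=0$, and $X_3=3I$ by positivity. In every mean gate we now have $M_2=M_1$ and $M_3=-2M_1$, so
$$(6)\qquad X_\xi+X_\eta=2X_\zeta .$$

By (5) and (6), the matrices $X_\xi$ satisfy the system (2). The added equations make them commute. Since their eigenvalues are real, they have a common real eigenvector. The corresponding eigenvalues form a positive solution of (2). **Q.E.D.**

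Proof (of the theorem): By Lemmas 2–4 with $b=1$, we have $d(G_P)\le6$ exactly when $P$ has no real zero. Adding $d-6$ vertices, each adjacent to all the others, gives hardness for every $d\ge6$.

The statement $d(G)>d$ asserts the existence of $d$ points in strong general position and a nonzero $U'U\in L(G)$ annihilating their differences. For fixed $d$ this is a polynomial system of polynomial size. This proves (a).

If $P$ has a real zero, repeating each coordinate $b$ times in Lemma 3 gives $g(G_P[b])\ge6b$. Otherwise $g(G_P[b])\le5b$ by Lemma 4. Taking for $b$ a sufficiently large fixed power of the number of vertices of $G_P$ proves (b). **Q.E.D.**

The index can even depend on the arithmetic nature of the data.

**COROLLARY.** There is a graph for which every rational sample in strong general position is $6$-full, although some real sample in strong general position is not.

Proof: Apply the construction to $P=(z^2-2)^2$. The real sample exists by Lemmas 2 and 3.

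Suppose that six rational points in strong general position fail, and apply the proof of Lemma 4, with $b=1$, to the matrix given by Lemma 1. Each row $A_C$ is orthogonal to five rational differences whose restrictions to $C$ are independent. So it is proportional to a rational vector. All values $X_\xi$ are then rational, and so is $\sqrt2$, a contradiction. **Q.E.D.**

## 4 Small Indices and the Almost Sure Index

### 4.1 Small indices

**THEOREM 2.** For $d\le4$, whether $d(G)\le d$ can be decided in polynomial time.

We use the theorem of Lovász, Saks and Schrijver (1989). If $G$ is $\kappa$-connected and has $p>\kappa$ vertices, its vertices can be represented in $\mathbb R^{p-\kappa}$ so that nonadjacent ones are orthogonal and any $p-\kappa$ are independent. The Gram matrix has weight $\kappa+1$.

Proof: In a matrix of weight greater than $r$, the row of a vertex of degree less than $r$ vanishes. Together with the theorem just quoted, this shows that $g\le1$ exactly for graphs without edges, and $g\le2$ exactly for forests.

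To test $g\ge4$, repeatedly delete vertices of degree at most two, and answer no if nothing remains. If the graph splits into two parts sharing at most one vertex, then (1) shows that it suffices to test each part. If it is $3$-connected, answer yes.

Otherwise write $G=G_1\cup G_2$, where the parts share exactly two vertices $u,v$, each has a further vertex, and $G_2$ is smallest possible. Then $G_2+uv$ is $3$-connected, so the answer is yes if $uv$ is an edge. If it is not, we claim that
$$g(G)\ge4\iff g(G_1+uv)\ge4\ \text{ or }\ g(G_2)\ge4 .$$

Given a psd $S\in L(G)$ of weight at least four, eliminate the vertices of $G_2$ other than $u,v$ by (1). A nonzero remainder lies in $L(G_1+uv)$ and has weight at least four. A zero remainder means that $S\in L(G_2)$.

Conversely, the case $g(G_2)\ge4$ is clear. In the other case take psd matrices $S_1\in L(G_1+uv)$ and $S_2\in L(G_2+uv)$ of weight at least four. If either vanishes at $uv$, we are done. Otherwise rescale row and column $u$ of $S_2$ so that $S_1+S_2$ vanishes there. Each nonzero vector in the range of $S_1$ or $S_2$ has at least two nonzero entries outside $u,v$, and these cannot cancel. So $S_1+S_2$ has weight at least four.

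The recursion makes $O(p)$ calls. **Q.E.D.**

### 4.2 Coloured models

In a coloured model the vertices and the edges of a graph are divided into colour classes. The space $L$ consists of the matrices in $L(G)$ whose entries are equal within each class. By Lemma 1, $d_0(L)$ is the maximum likelihood threshold plus one, and $2\le d_0(L)\le p+1$.

**THEOREM 3.** For every $\varepsilon>0$ it is NP-hard to distinguish coloured models with $d_0(L)=2$ from those with $d_0(L)>p^{1-\varepsilon}$, even when all vertices have the same colour.

We need a perturbation lemma.

**LEMMA 5.** Let $T$ be psd with unit diagonal, and let its kernel be spanned by the indicator vectors of $R$ disjoint sets of size at least three. Let $z_1,\dots,z_R$ be near these vectors and let $\tau$ be near $(1,\dots,1)$. Then some psd matrix near $T$ has diagonal $\tau$ and annihilates all the $z_r$.

Proof: Consider the diagonals of the symmetric matrices annihilating the indicator vectors. A vector $y$ orthogonal to all of them vanishes outside the $R$ sets. Within each set it satisfies $y_u+y_v=0$ for $u\ne v$, as the matrix $(e_u-e_v)(e_u-e_v)'$ shows. So $y=0$, and every diagonal occurs. This surjectivity persists under small perturbations of the $z_r$, as does positive definiteness on their orthogonal complement. **Q.E.D.**

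Proof (of the theorem): Let $H$ be a graph on $m$ vertices, and let $2\le c<m$. It is NP-hard to decide whether $H$ has a clique of size $c+1$. Put $K=9mc^2$, and let $R\geq1$ be an integer.

The *main component* is a complete graph on $2Rm$ vertices with distinct edge colours. Divide its off-diagonal entries into $2R\times2R$ blocks $Y_{uv}$, indexed by the vertices of $H$. The blocks $Y_{uu}$ have zero diagonal.

For a block $Y$, an integer $N$ and an edge colour $w$, define a coloured graph as follows. It has $2R$ left and $2R$ right groups of $N$ vertices. Edges within a group have colour $w$. Edges between left group $r$ and right group $s$ have the colour of $Y_{rs}$. Zero entries, including $w=0$, mean absent edges. With unit diagonal, its matrix is psd exactly when
$$(7)\qquad w\le1\quad\text{and}\quad N\|Y\|\le1+(N-1)w ,$$
and it is positive definite when both inequalities are strict. Here $\|\cdot\|$ is the spectral norm. Use this graph

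- with $N=2c$ and $w=0$ for each $Y_{uu}$;
- with $N=K$ and a new colour $w_e$ for each edge $e=uv$ of $H$;
- with $N=K$ and $w=0$ for each other pair $uv$.

Add a star with two edges of each colour $w_e$. Its matrix is psd exactly when $\sum w_e^2\le1/2$, and positive definite when the inequality is strict. Let $A$ denote the block diagonal matrix of all these auxiliary graphs.

Finally add $3R$ vertices, joined to each other and to all auxiliary vertices by edges of distinct new colours. All vertices have one colour, and $p=O(Rm^5)$.

Suppose that $H$ has no clique of size $c+1$. A nonzero psd matrix in $L$ can be scaled to unit diagonal. By Motzkin and Straus (1965), $\sum_{uv\in H}y_u^2y_v^2\le(1-1/c)/2$ for every unit vector $y$. By (7) and the Cauchy–Schwarz inequality, the off-diagonal part of the main component has norm at most
$$\frac1{2c}+\frac mK+\sqrt{1-\frac1c}\ <\ 1 .$$
So the main component is nonsingular, and $d_0=2$ by Lemma 1.

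Suppose now that $H$ has a clique $Q$ of size $c+1$. Choose $\alpha$ with
$$1-\frac1{2c}<c\alpha<\sqrt{\frac c{c+1}},$$
and put $\beta=1-c\alpha$. For distinct $u,v\in Q$ let $Y_{uv}=-\alpha I$ and $w_{uv}=\alpha$. For $u\in Q$ let $Y_{uu}$ be $-\beta$ times the adjacency matrix of a fixed perfect matching. Set all other blocks and all other $w_e$ to zero.

Then $A$ is positive definite. The main component is a direct sum of an identity matrix and $R$ Laplacians of connected weighted graphs, so Lemma 5 applies to it. Hence it can be adjusted to annihilate any $R$ vectors near its kernel basis, while $A$ stays positive definite.

In the second component, write the $R$ vectors as the columns of $Z_1$ stacked on $Z_2$. Take $Z_1$ near zero, and $Z_2$ near the indicator vectors of $R$ triples partitioning the last $3R$ vertices. With $W=(I\,|\,{-Z_1Z_2^+})$, the psd matrix $W'AW$ annihilates these vectors, has upper left block $A$, and has a small lower right block. Apply Lemma 5 to $R$ triangle Laplacians scaled to unit diagonal. It gives a psd matrix annihilating $Z_2$ whose addition to that block makes the diagonal equal to one.

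Thus every $R$-tuple in a nonempty open set is annihilated by a nonzero psd matrix in $L$, and $d_0>R+1$. Take for $R$ a sufficiently large fixed power of $m$. **Q.E.D.**

## 5 The Breakdown Point of the LME and LTE estimators

We say that $m$ replacements cause breakdown if, by replacing $m$ observations, the minimizers can be made to fail to exist or to leave every compact subset of the parameter space. The breakdown point is the least such $m$, divided by $n$.

**THEOREM 4.** Let $d=d(G)\le k\le n$. In the model $L(G)$, the smallest breakdown point of LME($k$) over samples of size $n$ in strong general position is
$$\min(n-k+1,\;k-d+1)/n .$$
The same holds for LTE($k$).

Proof: Replace at most $\min(n-k,k-d)$ observations. At least $k$ original ones remain, so the criterion at $(0,I)$ is bounded by a constant depending only on the original sample. Every set of $k$ observations contains $d$ original ones. So the criterion is at least the minimum, over finitely many original $d$-subsets, of $\max f$ for LME($k$) or of $F_k/2$ for LTE($k$). By Lemma 1, minimizers exist and lie in a fixed compact set. This is the argument of Vandev (1993), with no positivity assumption.

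Next move $n-k+1$ observations to a point of norm $t\to\infty$. On a compact set of parameters the criterion grows like $t^2$, whereas at $(0,t^{-2}I)$ it is $O(\ln t)$. So the estimator breaks down.

Finally, by Lemma 2 there are $d-1$ points in strong general position whose differences are annihilated by a nonzero psd matrix of $L(G)$. Extend them generically to a sample of size $n$, and replace $k-d+1$ of the added points by copies of one of the first $d-1$. As in Lemma 1, the criterion is unbounded below. **Q.E.D.**

The best choice of $k$ therefore guarantees the breakdown point
$$\lfloor(n-g(G)+1)/2\rfloor/n .$$
For the complete graph $g=p$, and this is the familiar value for the MVE and MCD estimators (Lopuhaä and Rousseeuw, 1991). For a general graph and any fixed even $n\ge8$, some $k$ guarantees a breakdown point of at least $1/2-2/n$ exactly when $d(G)\le6$. By Theorem 1, deciding this is $\forall\mathbb R$-complete.
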